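# Energy-optimal predictive control of linear port-Hamiltonian systems: A counterexample for all long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy-optimal model predictive control (MPC) without terminal conditions for controllable linear discrete-time SISO port-Hamiltonian systems with bounded input and bounded stored energy. We construct a lossless system of dimension four, with a strictly convex optimal control problem and a unique optimal steady state, on which MPC fails for every sufficiently long horizon: the closed loop has an equilibrium or a periodic orbit whose average cost exceeds the optimum by a fixed amount. In a second family, the optimal steady state is arbitrarily close to the turnpike set. Yet, for all long horizons outside one residue class, some closed-loop trajectories keep a fixed mean-square distance from that set, so the ratio of closed-loop to optimal average cost is unbounded. Both examples combine a saturated steady-state input with a lossless oscillator that is invisible in the tracked output. If either feature is absent, or if the turnpike set contains a steady state, we prove that the excess cost at horizon $N$ is $O(N^{-1/2})$.

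## 1 Introduction

Port-Hamiltonian (pH) systems describe physical plants through the storage, exchange and dissipation of energy [1]. The product of input and passive output is the supplied power, which makes it a natural running cost. The resulting energy-optimal control problems have turnpikes at the set where no energy is dissipated, both in continuous time [2] and in discrete time [3].

Singh, Schaller, Faulwasser and Worthmann [4] recently analyzed the corresponding MPC scheme. Their cost is the supplied energy plus a squared tracking error, and their turnpike set $\mathbb Y$ consists of the admissible states at which dissipation and tracking error vanish. They bound the averaged closed-loop distance to $\mathbb Y$, with the aim of covering sets $\mathbb Y$ that are not control invariant. However, they assume that the state can be kept arbitrarily close to $\mathbb Y$ at vanishing average cost. This excludes a reference that the actuator misses by a small margin. One would then hope that MPC with a long horizon still does nearly as well as any controller, at least for linear systems, where the problem is convex.

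Near-optimal average performance of MPC without terminal conditions is known under strict dissipativity at a steady state and suitable controllability [5]. For linear-quadratic problems, unobservable eigenvalues on the unit circle obstruct strict dissipativity, see [6] and, for steady states on the constraint boundary, [7]. These two works concern open-loop solutions. The closest negative results are due to Müller and Grüne [8]. They showed that, if the optimal operation is periodic, MPC may wait forever in order to end its prediction in a favorable phase. Multi-step implementation [8] and discounting [9, 10] are remedies in that setting, and [10, Example 3] reports a numerical failure of the undiscounted scheme for a nonconvex cost. In these examples no steady state is optimal.

In this work, we show that the hoped-for extension of [4] is false for linear lossless systems, although a steady state is optimal and the predicted outputs have a turnpike at its output. Our examples consist of two oscillators driven by one input. The second oscillator affects neither the tracking error nor the dissipation, but the optimizer plans to recover its energy by the end of the horizon. This makes the effective price of the input periodic in time.

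For most horizons the controller then waits forever, which is the mechanism of [8]. For the remaining horizons a second mechanism is needed: the controller acts too strongly and creates a spurious equilibrium. Theorem 4.2 combines the two to obtain failure at every sufficiently long horizon. Theorem 4.3 shows that waiting alone makes the performance ratio unbounded. Theorem 3.2 complements the examples by showing that a controllable linear pH system cannot fail in this way without their two structural features. To our knowledge, such examples were not previously available for controllable convex linear-quadratic problems.

Section 2 states the problem. Section 3 gives the upper bound, Section 4 presents the examples, and Section 5 concludes.

**Notation:** We write $[j:k]$ for the integers from $j$ to $k$ and $\|\cdot\|$ for the Euclidean norm, and we identify $\mathbb C$ with $\mathbb R^2$. The letter $K$ denotes positive constants that may change from line to line and depend neither on the horizon nor on the initial state.

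## 2 Preliminaries and problem description

*Linear discrete-time pH systems:* Let $J=-J^\top$, $R=R^\top\succeq0$ and $Q=Q^\top\succ0$ be constant $n\times n$ matrices, and let $H(x)=\frac12x^\top Qx$. Put
$$J_1=I-\tfrac12(J-R)Q,\quad J_2=I+\tfrac12(J-R)Q,\quad A=J_1^{-1}J_2,\quad D=R^{1/2}QJ_1^{-1}.$$
The model of [3, 4] is
$$x_{k+1}=Ax_k+bu_k,\qquad y_k=b^\top QAx_k+\tfrac12b^\top Qb\,u_k,$$
and it satisfies the energy balance
$$H(x_{k+1})-H(x_k)=u_ky_k-\|Dx_k\|^2. \tag{1}$$
A trajectory is *admissible* if its inputs lie in a compact interval $\mathbb U$ with $0\in\operatorname{int}\mathbb U$ and its states lie in $\mathbb X_C=\{x\mid H(x)\le C\}$, where $C>0$. By (1), the zero input is admissible from every state in $\mathbb X_C$. Steady states are always understood to be admissible.

**Assumption 2.1.** The pair $(A,b)$ is controllable.

*Problem description:* Given $x_0\in\mathbb X_C$, the energy-optimal control problem is
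$$\min\ \sum_{k=0}^{N-1}\big(u_ky_k+|c^\top x_k-y_{ref}|^2\big)\quad\text{over admissible trajectories.}\tag{E-OCP}$$
Let $\ell(x)=\|Dx\|^2+|c^\top x-y_{ref}|^2$. By (1), (E-OCP) has the same minimizers as
$$W_N(x_0)=\min\ \sum_{k=0}^{N-1}\ell(x_k)+H(x_N). \tag{2}$$
The turnpike set of [4] is $\mathbb Y=\{x\in\mathbb X_C\mid\ell(x)=0\}$. The MPC feedback $\mu_N(x)$ is the first input of a minimizer starting at $x$. For the closed-loop trajectory $x^{cl}$ with $x^{cl}_0=x$, define
$$\bar J_N(x)=\limsup_{P\to\infty}\frac1P\sum_{k=0}^{P-1}\ell(x_k^{cl}).$$
Since $H$ is bounded on $\mathbb X_C$, this is also the closed-loop average of the stage cost in (E-OCP).

*Optimal steady states:* We use the following standard fact [11, Section 28]. If a convex function is minimized over a compact convex set subject to affine equations, and some feasible point is interior to that set, then the equations have Lagrange multipliers.

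Let $(\bar x,\bar u)$ minimize $\ell$ over the steady states, and put $\ell^*=\ell(\bar x)$. The origin is an interior steady state. Hence there is $\bar p$ such that $(\bar x,\bar u)$ minimizes
$$L(x,u)=\ell(x)-\ell^*+\bar p^\top(Ax+bu-x)$$
over $\mathbb X_C\times\mathbb U$. This is the cost rotation of [12]. Optimality gives $\nabla L(\bar x,\bar u)=(-\kappa Q\bar x,\nu)$, where $\kappa\ge0$, $\kappa(C-H(\bar x))=0$, and $\nu(u-\bar u)\ge0$ on $\mathbb U$. Let $G$ be the matrix obtained by appending the row $c^\top$ to $D$. Expanding $L$ at $(\bar x,\bar u)$ yields
$$L(x,u)\ge\|G(x-\bar x)\|^2+\kappa H(x-\bar x)+|\nu|\,|u-\bar u|\quad\text{on }\mathbb X_C\times\mathbb U. \tag{3}$$
Along admissible trajectories,
$$\sum_{k=0}^{N-1}\ell(x_k)=N\ell^*+\sum_{k=0}^{N-1}L(x_k,u_k)-\bar p^\top(x_N-x_0). \tag{4}$$
Thus no controller has an average cost below $\ell^*$. We ask whether $\sup_{x\in\mathbb X_C}\bar J_N(x)\to\ell^*$ as $N\to\infty$.

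**Remark 2.2 (Relation to [4]).** The cheap approximate invariance in [4, Assumption 3.5] provides arbitrarily long trajectories whose average of $\ell$ tends to zero. For linear systems, (4) then forces $\ell^*=0$, so $\mathbb Y$ contains a steady state. Our examples have $\ell^*>0$. They therefore limit extensions of [4, Theorem 3.9] and do not contradict it. Also, the proofs in [4] work with the sum of $\ell$ alone. We retain the term $H(x_N)$ in (2), which belongs to the scheme as defined and drives the examples.

## 3 Closed-loop average performance

In this section we identify the cases in which long horizons succeed. We first show that the average cost $\ell^*$ is attainable from every initial state.

**Lemma 3.1.** Let Assumption 2.1 hold. There is $M\ge1$ such that every $x\in\mathbb X_C$ can be steered admissibly to $0$ in $M$ steps. From every $x\in\mathbb X_C$ there is an infinite admissible trajectory with $\sum_kL(x_k,u_k)\le K$. Moreover, every minimizer of (2) satisfies $\sum_{k<N}L(x_k,u_k)\le K$.

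*Proof.* For small $\gamma>0$, the feedback $u=-\gamma b^\top QAx$ maps $\mathbb X_C$ into $\mathbb U$ and gives
$$H(x_{k+1})\le H(x_k)-\|Dx_k\|^2-\tfrac\gamma2(b^\top QAx_k)^2.$$
Suppose that $H(x_n)=H(x_0)$. Then $u_k=0$, $Dx_k=0$ and $b^\top Qx_{k+1}=0$ for $k<n$. By (1), $Q-A^\top QA=2D^\top D$, so $A^\top Qx_{k+1}=Qx_k$. Hence $b^\top(A^\top)^jQx_n=0$ for $j<n$. Controllability gives $x_n=0$, and so $x_0=0$. This linear feedback is therefore exponentially stabilizing, and it leaves $\mathbb X_C$ invariant.

By controllability, there is $\theta\in(0,1)$ such that every point of $\theta\mathbb X_C$ can be steered admissibly to $0$, and reached admissibly from $0$, in $n$ steps. The first claim follows.

For $s\in[0,1]$, combine the constant trajectory $(\bar x,\bar u)$, with weight $s$, and the transfer from $0$ to $\theta\bar x$, with weight $1-s$. This steers $s\bar x$ admissibly to $s'\bar x$, where $1-s'=(1-\theta)(1-s)$. By convexity, the sum of $L$ along this transfer is at most $K(1-s)$. Repeating it from $s=0$ proves the second claim. The third follows by comparison, using (4). ∎

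**Theorem 3.2.** Let Assumption 2.1 hold, and suppose that at least one of the following holds:

(a) $\mathbb Y$ contains a steady state;

(b) $\bar u\in\operatorname{int}\mathbb U$;

(c) $(A,c^\top)$ is detectable.

Then $\bar J_N(x)\le\ell^*+KN^{-1/2}$ for all $x\in\mathbb X_C$ and $N\ge1$.

*Proof.* It suffices to treat large $N$. We will show that
$$W_N(x)\le W_{N-1}(x)+\ell^*+KN^{-1/2}\qquad\forall x\in\mathbb X_C. \tag{5}$$
As in [5], the claim then follows by summing the identity $W_N(x^{cl}_k)=\ell(x^{cl}_k)+W_{N-1}(x^{cl}_{k+1})$. The value functions are convex and lower semicontinuous, hence continuous along segments. We may therefore assume that $x\in\operatorname{int}\mathbb X_C$.

Let $(x_j,u_j)$ and $(x'_j,u'_j)$ be minimizers from $x$ for the horizons $N$ and $N-1$. The zero input gives an interior feasible point. Hence there are multipliers $p_1,\dots,p_N$ such that $(x_j,u_j)$ minimizes
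$$\sum_{j=0}^{N-1}\big[\ell(x_j)+p_{j+1}^\top(Ax_j+bu_j-x_{j+1})\big]+H(x_N) \tag{6}$$
over all $x_1,\dots,x_N\in\mathbb X_C$ and $u_0,\dots,u_{N-1}\in\mathbb U$. Insert the pair $(\bar x,\bar u)$ at position $k\in[1:N-1]$ into the sequence $(x'_j,u'_j)$. Evaluating (6) at the result gives
$$W_N(x)\le W_{N-1}(x)+\ell^*+(\tilde p_k-\tilde p_{k+1})^\top(x'_k-\bar x),\qquad \tilde p_k=p_k-\bar p. \tag{7}$$

Next we bound the multipliers. For $j\in[1:N-1]$, the partial gradients of (6) with respect to $x_j$ and $u_j$ at the minimizer are
$$g_j=\nabla_xL(x_j,u_j)+A^\top\tilde p_{j+1}-\tilde p_j,\qquad h_j=\nabla_uL(x_j,u_j)+b^\top\tilde p_{j+1}. \tag{8}$$
Differentiate (6) at the minimizer towards an admissible trajectory that reaches $0$ in $M$ steps and stays there. The constraint set is a product, so each variable contributes a nonnegative term. For $j\ge M$, these terms satisfy
$$-g_j^\top x_j\ge r_0\|g_j\|,\qquad -h_ju_j\ge r_0|h_j|,$$
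where $r_0>0$ is the radius of balls around $0$ contained in $\mathbb X_C$ and $\mathbb U$. Both trajectories obey the dynamics, so the derivative equals that of the objective in (2). By (4), it is at most $KE$, where $E=1+\sum_{j<N}\|\nabla L(x_j,u_j)\|$. Consequently,
$$\sum_{j=M}^{N-1}(\|g_j\|+|h_j|)\le KE.$$
By (8), each $b^\top(A^\top)^i\tilde p_k$ with $i<n$ is a fixed linear combination of $g_j$, $h_j$ and $\nabla L(x_j,u_j)$ for $j\in[k-n:k-1]$. Controllability now gives
$$\sum_{k=M+n}^N\|\tilde p_k\|\le KE. \tag{9}$$

If $\kappa=\nu=0$, then $\|\nabla L(x_j,u_j)\|\le K\|G(x_j-\bar x)\|$. Lemma 3.1, (3) and the Cauchy–Schwarz inequality give $E\le K\sqrt N$. Averaging (7) over $k\in[M+n:N-1]$ proves (5). This covers (a), where we can take $\bar p=0$.

Since (b) implies $\nu=0$, two cases remain: $\kappa>0$, or $\nu\ne0$ together with (c). In both cases $\sum_k\|x'_k-\bar x\|^2\le K$. For $\kappa>0$ this follows from (3) and Lemma 3.1. In the other case, the same results bound the sums of squares of $u'_k-\bar u$ and $c^\top(x'_k-\bar x)$, and a stabilizing output injection gives the estimate.

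Since $E\le KN$, this estimate and (9) yield an index $k\in[M+n:N-1]$ with $\|\tilde p_k\|+\|\tilde p_{k+1}\|\le K$ and $\|x'_k-\bar x\|^2\le K/N$. For this index, (7) implies (5). ∎

By [4, Lemma 3.3], $\ell$ dominates a $\mathcal K_\infty$ function of the distance to a nonempty $\mathbb Y$. For controllable linear systems, case (a) thus gives the conclusion of [4, Theorem 3.9] with residual $KN^{-1/2}$, without the reachability, invariance and excursion assumptions made there.

## 4 Examples

Theorem 3.2 leaves one situation open: the optimal steady-state input is saturated, and an undamped mode is invisible in $c^\top x$. We now show that MPC can fail in this situation.

Let $q$ be a positive multiple of $4$, and let $T>q$ be a multiple of $q$. Put
$$\omega=\tfrac{2\pi}T,\quad\vartheta=\tfrac{2\pi}q,\quad\lambda=e^{i\omega},\quad\zeta=e^{i\vartheta},\quad\delta=\tan\tfrac\omega2,\quad\sigma=\tfrac9{10},\quad\Delta=\sigma(1-\cos\vartheta).$$
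The state is $x=(\xi,\eta)\in\mathbb C^2$. For $\varepsilon\in(0,1]$, take $Q=\varepsilon I$, $R=0$, $b=(1,1)$ and $J=\frac{2i}\varepsilon\operatorname{diag}(\tan\frac\omega2,\tan\frac\vartheta2)$, which is skew-symmetric on $\mathbb R^4$. The dynamics and the tracked output are
$$\xi_{k+1}=\lambda\xi_k+u_k,\qquad\eta_{k+1}=\zeta\eta_k+u_k,\qquad c^\top x=\operatorname{Im}(\lambda\xi). \tag{10}$$
The system is lossless. It is controllable because its four eigenvalues are distinct and the input acts on both oscillators. The steady state for the input $u$ is
$$x^s(u)=\Big(\frac u{1-\lambda},\frac u{1-\zeta}\Big)=\frac u2\Big(1+i\cot\tfrac\omega2,\ 1+i\cot\tfrac\vartheta2\Big),\qquad c^\top x^s(u)=\frac u{2\delta}.$$
We choose
$$\bar u=\frac{2\sigma}\varepsilon\tan\tfrac\vartheta2,\quad\mathbb U=[-\bar u,\bar u],\quad y_{ref}=\frac{\bar u}{2\delta}+\delta,\quad\bar x=x^s(\bar u),\quad C\ge4H(\bar x). \tag{11}$$
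Then $(\bar x,\bar u)$ is the unique optimal steady state, and $\ell^*=\delta^2$. Note that $\|c\|=1$. For small $\varepsilon$ we have $\bar x+\delta c\in\mathbb Y$, and hence
$$\operatorname{dist}(\bar x,\mathbb Y)=\delta,\qquad\operatorname{dist}(x,\mathbb Y)^2\ge\ell(x)\quad\forall x\in\mathbb X_C. \tag{12}$$

*Deviation variables:* Write $x_0=\bar x-(z_0,w_0)$, $u_k=\bar u-v_k$ for $k\le N-2$, and $u_{N-1}=\bar u/2-v_{N-1}$. For $k\le N-2$, the input bound requires $v_k\ge0$, and we call $v_k$ the *push* at time $k$. Define
$$z_{k+1}=\lambda z_k+v_k,\qquad w_{k+1}=\zeta w_k+v_k,\qquad e_k=\operatorname{Im}(\lambda z_k)=\operatorname{Im}z_{k+1}.$$
For $k\le N-1$ we then have $x_k=\bar x-(z_k,w_k)$ and $\ell(x_k)=(\delta+e_k)^2$.

The powers of $\lambda$ include $\pm1$ and $\pm i$. Hence any $z$ can be steered to $0$, and $0$ to $z$, in $T$ steps by nonnegative pushes of total size at most $2|z|$. For any prices $\rho_k\le2$, such a transfer satisfies
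$$\sum_k(e_k^2+\rho_kv_k)\le\chi(|z|),\qquad\chi(s)=9Ts^2+4s. \tag{13}$$

Let $r=r(N)\in[0:q-1]$ be the residue of $N-1-q/4$ modulo $q$, and put
$$\rho^0_k=1-\sigma\cos((k-r)\vartheta).$$
This price equals $1/10$ for $k\equiv r\pmod q$ and is at least $1/10+\Delta$ otherwise. The next lemma shows that the hidden oscillator $\eta$ influences the initial part of the optimal plan only through a price close to $\rho^0$.

**Lemma 4.1 (Periodic prices).** Given $q$ and $T$, let $\varepsilon$ be sufficiently small. Then (E-OCP) for (10)–(11) has a unique solution for every $x_0\in\mathbb X_C$, and $\mu_N$ is continuous on $\operatorname{int}\mathbb X_C$. If $N\ge4T$ and $|z_0|,|w_0|\le1$, the solution has the following properties.

(i) We have $\sum_{k<N}e_k^2\le K$, and $|z_m|\le KN^{-1/2}$ for some $m\in[2T:N-1]$.

(ii) There is a $q$-periodic sequence $\rho$ with $|\rho_k-\rho_k^0|\le\Delta/10$ such that $(v_0,\dots,v_{m-1})$ minimizes
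$$F=\sum_{k<m}(e_k^2+\rho_kv_k)$$
among all nonnegative sequences that steer $z_0$ to $z_m$.

(iii) We have $\sum_{k<m}e_k^2\le\chi(|z_0|)+\chi(|z_m|)$.

*Proof.* Since $c^\top b=\sin\omega\ne0$, the tracked outputs determine $u_0,\dots,u_{N-2}$, and $x_N$ then determines $u_{N-1}$. The objective in (2) is therefore strictly convex in the inputs. For $x_0\in\operatorname{int}\mathbb X_C$ the zero input is strictly feasible, so the compact convex feasible set depends continuously on $x_0$. Berge's maximum theorem gives the continuity of $\mu_N$.

We now rewrite the objective. The terminal state is $x_N=x^\circ-(z_N,w_N)$, where $x^\circ=\frac{i\bar u}2(\cot\frac\omega2,\cot\frac\vartheta2)$. With $\sigma'=\sigma\delta^{-1}\tan\frac\vartheta2$, this gives
$$H(x_N)=H(x^\circ)-\sigma'e_{N-1}-\sigma\operatorname{Im}w_N+\tfrac\varepsilon2(|z_N|^2+|w_N|^2).$$
Up to a term independent of $v$,
$$\operatorname{Im}w_N=\sum_{k=0}^{N-2}v_k\sin((N-1-k)\vartheta)=\sum_{k=0}^{N-2}v_k\cos((k-r)\vartheta).$$
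Moreover, $e_{k+1}-2e_k\cos\omega+e_{k-1}=v_k\sin\omega$, where $e_{-1}=\operatorname{Im}z_0$. Summing this recursion gives, again up to a term independent of $v$,
$$2\delta\sum_{k=0}^{N-2}e_k=\sum_{k=0}^{N-2}v_k-\frac{e_{N-1}-e_{N-2}}{\sin\omega}.$$
Hence the objective in (2) differs by a constant from
$$\Phi(v)=\sum_{k=0}^{N-1}e_k^2+\sum_{k=0}^{N-2}\rho_k^0v_k+d_1e_{N-1}+d_2e_{N-2}+\tfrac\varepsilon2(|z_N|^2+|w_N|^2).$$
The numbers $d_1,d_2$, and all constants $K$ in this proof, depend only on $q$ and $T$. In particular, they do not depend on $\varepsilon$.

Minimize $\Phi$ subject only to $v_0,\dots,v_{N-2}\ge0$, which is a relaxation of (E-OCP). On this cone,
$$\Phi(v)\ge\tfrac12\sum_{k<N}e_k^2+\tfrac1{10}\sum_{k\le N-2}v_k+\tfrac\varepsilon2(|z_N|^2+|w_N|^2)-\tfrac12(d_1^2+d_2^2).$$
Steering $z_0$ to $0$ and then setting $v_k=0$ gives $|w_N|\le3$ and $\Phi\le\chi(1)+9/2$. Thus a minimizer exists, and it satisfies
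$$\sum_{k<N}e_k^2+\sum_{k\le N-2}v_k+\varepsilon(|z_N|^2+|w_N|^2)\le K. \tag{14}$$
It follows that all $v_k$, $z_k$ and $w_k$, including $v_{N-1}=z_N-\lambda z_{N-1}$, have modulus at most $K\varepsilon^{-1/2}$. On the other hand, $\bar u$ and $\|\bar x\|$ are fixed multiples of $\varepsilon^{-1}$. Also $\|x^\circ\|\le\|\bar x\|$, and $\mathbb X_C$ is a ball of radius at least $2\|\bar x\|$. For small $\varepsilon$ the omitted constraints therefore hold, and the minimizer solves (E-OCP).

Since $|z_k|\le K(|e_k|+|e_{k-1}|)$, (14) gives $\sum_{k=1}^{N-1}|z_k|^2\le K$. This proves (i).

For (ii), replace $\frac\varepsilon2|w_N|^2$ in $\Phi$ by its linearization at the optimal value $w_N^*$. The new function is convex and has the same gradient at the minimizer, which therefore remains a minimizer. The prices become
$$\rho_k=\rho_k^0+\varepsilon\operatorname{Re}\big(\overline{w_N^*}\,\zeta^{N-1-k}\big).$$
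They are $q$-periodic, and (14) gives $|\rho_k-\rho^0_k|\le K\sqrt\varepsilon\le\Delta/10$ for small $\varepsilon$. Changing $v_0,\dots,v_{m-1}$ while preserving $z_m$ changes the new function only through $F$. This proves (ii).

Finally, $0<\rho_k\le2$. Compare the minimizer with the sequence that steers $z_0$ to $0$, rests, and steers $0$ to $z_m$ in the last $T$ steps. Then (ii) and (13) give (iii). ∎

From now on, $\varepsilon$ is fixed, depending on $q$ and $T$, so that Lemma 4.1 and (12) hold. By (i), the predicted outputs from these initial states have the standard measure turnpike property at $c^\top\bar x$.

### 4.1 Example 1: Failure at every long horizon

**Theorem 4.2.** Consider (10)–(11) with $q=8$ and $T=24$. There are $t>0$ and $N_0$ such that, for every $N\ge N_0$, the MPC closed loop has an equilibrium or a periodic orbit on which
$$\bar J_N\ge\ell^*+t^2/2.$$
The orbit may depend on $N$.

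*Proof.* Let $t\in(0,1/4]$ be small. Choose $N_0\ge4T$ so that Lemma 4.1(i) gives $|z_m|\le t^2$ for $N\ge N_0$. The constants in $O(\cdot)$ below are independent of $t$ and $N$. Put $s_k=\sin k\omega$, where $\omega=\pi/12$. Since $\Delta>0.26$, Lemma 4.1(ii) gives
$$\rho_k-2\rho_r\ge0.7\Delta-0.1>0.08\qquad\text{if }k\not\equiv r\pmod 8. \tag{15}$$

*Case 1: $r\ne0$.* We show that the controller waits forever. Let $|z_0|=t$ and $w_0=0$, and suppose that $v_0>0$. We have
$$1=\frac{s_{8-r}}{s_8}\lambda^{-r}+\frac{s_r}{s_8}\lambda^{-(r+16)}.$$
Both coefficients are positive, and their sum is $2\cos((4-r)\omega)\le2$. Remove a small amount $h>0$ from $v_0$, and add $h$ times these coefficients to $v_r$ and $v_{r+16}$. This leaves $z_k$ unchanged for $k\ge24$.

By (15), the price term in $F$ decreases by at least $0.08h$. By Lemma 4.1(iii), $\sum_{k<m}e_k^2=O(t)$, so the quadratic term changes by $O(\sqrt t\,h+h^2)$. For small $t$ and $h$, this contradicts Lemma 4.1(ii).

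Hence $\mu_N=\bar u$ on the circle $\{\bar x-(z,0)\mid|z|=t\}$. On this circle the closed loop is $z_{k+1}=\lambda z_k$. It is periodic, and the average of $(\delta+e_k)^2$ is $\delta^2+t^2/2$.

*Case 2: $r=0$.* Start at the steady state $x^s(\bar u-t)$, so that $(z_0,w_0)=x^s(t)$ and $|z_0|,|w_0|\le1$. The push $t$ would hold the state in place. We show that the optimal first push satisfies $v_0>t$.

We first locate the pushes. Put $\gamma=1/(\sqrt3\,\delta)$, and note that $\gamma>4$. Since
$$-\lambda z_0=t\Big(\frac12-\frac i{2\delta}\Big)=t\Big(\frac{1+\gamma}2+\gamma\lambda^{-8}\Big),$$
the endpoint condition reads
$$\sum_{j<m}\lambda^{-j}v_j=t\Big(\frac{1+\gamma}2+\gamma\lambda^{-8}\Big)+O(t^2). \tag{16}$$
One feasible sequence pushes $t(1+\gamma)/2$ at time $0$ and $t\gamma$ at time $8$, which gives $z_9=0$. It then rests and steers to $z_m$ in the last $24$ steps. Since $\rho_8=\rho_0$, optimality gives
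$$\sum_{j<m}\rho_jv_j\le\rho_0t\,\frac{1+3\gamma}2+O(t^2).$$
Apply the real-linear map $z\mapsto2\rho_0\operatorname{Re}(\lambda^4z)$ to (16) and subtract. We obtain
$$\sum_{j<m}\big[\rho_j-2\rho_0\cos((j-4)\omega)\big]v_j\le O(t^2).$$
The bracket vanishes for $j\equiv0,8\pmod{24}$. It equals $3\rho_0>0.2$ for $j\equiv16\pmod{24}$, and it exceeds $0.08$ for all other $j$ by (15). Hence the total push outside the classes $0$ and $8$ modulo $24$ is $O(t^2)$.

Let $\alpha_k$ and $\beta_k$ be the sums of $v_j$ over $k<j<m$ in the classes $0$ and $8$, respectively. Since $1$ and $\lambda^{-8}$ are linearly independent over $\mathbb R$, (16) gives
$$v_0+\alpha_0=t\,\frac{1+\gamma}2+O(t^2),\qquad\beta_0=t\gamma+O(t^2). \tag{17}$$
Solving the recursion for $z$ backwards from $z_m$ gives, uniformly in $k<m$,
$$e_k=-\alpha_ks_k-\beta_ks_{k-8}+O(t^2). \tag{18}$$

Next we bound the postponed amount $\alpha_0$. The sequences $\alpha_k$ and $\beta_k$ are nonincreasing, and they are constant on each block $[24j:24j+7]$ and $[24j+8:24j+23]$. With $S=(11+2\sqrt3)/4<3.62$, direct summation gives
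$$\sum_{k=0}^{23}s_k^2=12,\qquad-\sum_{k=0}^{7}s_ks_{k-8}=S,\qquad-\sum_{k=8}^{23}s_ks_{k-8}=6-S. \tag{19}$$

If $\alpha_0>0$, let $24l$ be the first positive multiple of $24$ that carries a positive push. Moving a small amount $h$ of this push to time $0$ preserves $z_m$ and the price term. It changes $e_k$ by $hs_k$ for $k<24l$ and leaves the other $e_k$ unchanged. Optimality therefore implies $\sum_{k<24l}e_ks_k\ge0$. On this range we have $\alpha_k=\alpha_0$ and $\beta_k\le\beta_0$, and also $\beta_k\le\beta_8$ once $k\ge8$. Inserting (18) and (19) and dividing by $l$ yields
$$12\alpha_0\le S\beta_0+(6-S)\beta_8+O(t^2). \tag{20}$$

If $\beta_8>0$, let $8+24l$ with $l\ge1$ be the first later time in the class $8$ that carries a positive push. Moving part of this push to time $8$ gives $\sum_{k=8}^{24l+7}e_ks_{k-8}\ge0$ in the same way. On this range $\beta_k=\beta_8$ and $\alpha_k\le\alpha_0$, so
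$$12\beta_8\le6\alpha_0+O(t^2). \tag{21}$$
Both (20) and (21) hold trivially if their left-hand sides vanish. Together they give
$$\alpha_0\le\frac S{9+S/2}\,\beta_0+O(t^2)\le0.34\,\beta_0+O(t^2).$$
By (17) and $\gamma>4$, for small $t$ we conclude that
$$v_0\ge t\big(\tfrac12+0.16\gamma\big)-O(t^2)\ge1.14\,t-O(t^2)>t.$$

Finally, consider $f(u)=\mu_N(x^s(u))-u$, which is continuous on $\mathbb U$ by Lemma 4.1. We have shown that $f(\bar u-t)<0$, and the input constraint gives $f(-\bar u)\ge0$. Thus $f(u^\dagger)=0$ for some $u^\dagger\in[-\bar u,\bar u-t)$. The point $x^s(u^\dagger)$ is a closed-loop equilibrium, and its cost is at least
$$\Big(\delta+\frac t{2\delta}\Big)^2\ge\delta^2+t\ge\ell^*+t^2/2.\qquad∎$$

### 4.2 Example 2: Unbounded performance ratio

We now fix the hidden frequency and slow down the visible oscillator. Then $\delta=\tan(\pi/T)$ tends to zero, while the region in which the controller waits does not shrink.

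**Theorem 4.3.** Fix $q$ and put $a=\Delta/(100\pi q)$. For every sufficiently large multiple $T$ of $q$, there is $N_0$ such that the following holds for (10)–(11) whenever $N\ge N_0$ and $r(N)\ne0$. For every $x=\bar x-(z_0,w_0)$ with $|z_0|\le a$ and $|w_0|\le1$, the first $r(N)$ optimal inputs equal $\bar u$, and
$$\bar J_N(x)=\ell^*+|z_0|^2/2.$$
In particular, for $|z_0|=a$,
$$\frac{\bar J_N(x)}{\ell^*}=1+\frac{a^2}2\cot^2\frac\pi T,$$
which is unbounded in $T$.

*Proof.* Take $T\ge8q$ so large that $4a+1\le7Ta^2$. Take $N_0\ge4T$ so large that $\chi(|z_m|)\le1$ for $N\ge N_0$. Lemma 4.1(iii) gives $\sum_{k<m}e_k^2\le16Ta^2$, and hence
$$\sum_{k<T}|e_k|\le4aT. \tag{22}$$
Suppose that $v_j>0$ for some $j<r$, and put $\phi=(r-j)\omega$. Then $0<\phi\le\pi/4$, $\tan\phi\le4\pi q/T$, and
$$\lambda^{-j}=\lambda^{-r}\sec\phi+\lambda^{-(j+3T/4)}\tan\phi.$$
Remove a small amount $h>0$ from $v_j$, add $h\sec\phi$ to $v_r$, and add $h\tan\phi$ to $v_{j+3T/4}$. Note that $r<j+3T/4<T$.

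For $j\le k<r$, this changes $e_k$ by $-h\sin((k-j)\omega)$. For $r\le k<j+3T/4$, it changes $z_{k+1}$ by a number of modulus $h\tan\phi$. All later values of $z$ are unchanged. Thus $z_m$ is preserved, and $e_k$ changes only for $k<T$, by at most $h\tan\phi$. By (22), the derivative of $F$ at $h=0$ is at most
$$32\pi qa-\rho_j+\rho_r\sec\phi+2\tan\phi\ \le\ 0.32\Delta-0.8\Delta+2(\sec\phi-1+\tan\phi).$$
This is negative for large $T$, which contradicts Lemma 4.1(ii). Hence $v_j=0$ for all $j<r$.

Under the input $\bar u$, both $z$ and $w$ rotate, so the stated set of initial states is invariant. The closed loop therefore applies $\bar u$ forever, and the average of $(\delta+e_k)^2$ is $\delta^2+|z_0|^2/2$. ∎

By (12), the optimal steady state lies at distance $\delta$ from $\mathbb Y$, and $\delta$ can be arbitrarily small. For $|z_0|=a$, the mean-square distance of the closed loop from $\mathbb Y$ is nevertheless at least $a^2/2$, independently of $\delta$. Thus condition (a) of Theorem 3.2 has no approximate version in which the long-horizon error is bounded by a $\mathcal K_\infty$ function of $\delta$ alone, even in dimension four. A multi-step scheme that applies at most $r(N)$ inputs between optimizations has the same closed loop.

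**Remark 4.4 (Minimality).** Deleting $\eta$ from (10) leaves the transfer function from $u$ to $c^\top x$ unchanged and makes the system observable, so Theorem 3.2 applies. Moreover, four is the smallest dimension of a controllable lossless example. If $R=0$ and $n$ is odd, then $J$ is singular and $A$ has the eigenvalue $1$. Controllability then forces $\bar u=0$, so (b) holds. If $R=0$ and $n=2$, then $A$ has nonreal eigenvalues. In that case either (c) holds, or $c=0$ and $\ell$ is constant.

## 5 Conclusion

For controllable linear pH systems, energy-optimal MPC approaches the optimal average cost whenever the turnpike set contains a steady state. This guarantee does not extend to all references that are slightly out of reach. With a saturated input and one hidden lossless oscillator, the closed loop can be suboptimal by a fixed amount at every sufficiently long horizon. For long horizons outside one residue class, its performance ratio can be arbitrarily large. We have not determined whether the ratio can be made arbitrarily large at all long horizons simultaneously, nor whether the exponent $1/2$ in Theorem 3.2 is optimal.
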